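\documentclass[12pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof for Proximal Distance Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
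This paper concerns the convergence of the proximal distance algorithm of Xu and Lange for sparse covariance estimation. Their theorem says that the iterates remain bounded and positive definite and accumulate only at stationary points. The original proof verifies the hypotheses of Zangwill's theorem for a set-valued algorithm map. We replace it by one eigenvalue bound and one chain of inequalities. The new proof invokes no convergence theorem, permits arbitrary tie-breaking in the projection, and holds for every nonempty closed constraint set. A few more lines cover Armijo backtracking. A $3\times3$ example shows that the conclusion cannot be strengthened to directional stationarity.
\end{abstract}

\section{Introduction}

Fitting a sparse covariance matrix by maximum likelihood is a non-convex problem posed on an open cone. \citet{bien2011} encourage sparsity through a lasso penalty. \citet{xu2022} instead penalize the squared distance to a set of sparse matrices, and they minimize the result by combining distance majorization \citep{chi2014} with Fisher scoring. Their main theorem asserts that every limit point of this algorithm is stationary. The obstacle to proving it is that a matrix may have several nearest sparse matrices. At such ties the objective is not differentiable and the search direction jumps.

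Ties place the algorithm outside the classical theory of line searches for smooth functions \citep{curry1944,bertsekas1999}. They also place it outside the majorization-minimization theory of \citet{razaviyayn2013}, whose Theorem~1 requires exact minimization of a surrogate that varies continuously with the iterate, and whose Theorem~4 requires a smooth objective. For proximal distance algorithms, one remedy has been the global convergence theorem of \citet{zangwill1969}. \citet{keys2019} use it for exact proximal updates, and \citet{xu2022} use it for scoring updates. The latter proof is the only one of the covariance theorem known to us. It derives coercivity from the von Neumann--Fan trace inequality, establishes strict descent, and shows that the algorithm map is closed by isolating a recurring sparsity pattern and proving that the step lengths converge.

A more recent approach treats objectives that are locally minima of smooth functions \citep{aragon2025,kanzow2026}. It rests on subdifferential calculus and a nonsmooth descent lemma, and it addresses Armijo-type searches. Moreover, \citet{aragon2025} define stationarity through the Clarke subdifferential. In the present problem this admits convex combinations of nearest points, whereas the theorem at issue demands an actual nearest point.

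In this paper, we prove the full theorem directly. Closedness of the algorithm map describes where the next iterate goes, and that information is unnecessary. It suffices to know that the objective at the next iterate is at least its value at any limit point. Following each iterate together with its projection then reduces stationarity to a single chain of inequalities. Zangwill's theorem, the strict descent lemma, the sparsity patterns, the limit of the step lengths, and the trace inequality all drop out.

The ingredients have precedents, and our contribution is the shorter route through them. Passing to the limit against a fixed competitor is the device behind Theorem~1 of \citet{razaviyayn2013}, and a limit of this kind also ends the closedness proof of \citet{xu2022}. The facts that projections of bounded sequences are bounded and that limits of projections are projections appear in \citet{keys2019}. Bounding the likelihood through the smallest sample eigenvalue goes back at least to \citet{bien2011}. We prove all that we use.

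\section{Background and penalized objective}

We work in the space of real symmetric $p\times p$ matrices, with inner product $\langle \bX,\bV\rangle=\tr(\bX\bV)$ and Frobenius norm $\|\cdot\|$. Given a sample covariance matrix $\bS\succeq\bzero$, the Gaussian loss is
\[
f(\bSigma)=\ln\det\bSigma+\tr(\bSigma^{-1}\bS)
\]
for $\bSigma\succ\bzero$, and $f(\bSigma)=\infty$ otherwise. For a fixed $\rho>0$, the objective is
\[
h_\rho(\bSigma)=f(\bSigma)+\frac{\rho}{2}\dist(\bSigma,\cC)^2 .
\]
It is continuous on the positive definite cone. In sparse estimation, $\cC$ consists of the matrices with at most $m$ nonzero entries above the diagonal. We allow $\cC$ to be any nonempty closed set of symmetric matrices, so one may equally bound the total number of nonzero entries or impose a unit diagonal. The set $P_\cC(\bSigma)$ of points of $\cC$ nearest to $\bSigma$ is then nonempty.

As in equation (12) of \citet{xu2022},\footnote{All equation numbers and comparisons refer to the preprint of that paper, arXiv:2109.04497.} a matrix $\bSigma\succ\bzero$ is a \emph{stationary point} of $h_\rho$ if
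\begin{equation}\label{eq:stationary}
\bSigma^{-1}-\bSigma^{-1}\bS\bSigma^{-1}+\rho(\bSigma-\bTheta)=\bzero
\quad\text{for some }\bTheta\in P_\cC(\bSigma).
\end{equation}

\section{Distance Majorization}

A surrogate is customarily indexed by the current iterate, on which it depends discontinuously at ties. We index it by the projected point instead and write
\[
g_\rho(\bSigma,\bTheta)=f(\bSigma)+\frac{\rho}{2}\|\bSigma-\bTheta\|^2 .
\]
By the definition of distance,
\begin{equation}\label{eq:major}
h_\rho(\bSigma)\le g_\rho(\bSigma,\bTheta)\quad\text{for all }\bTheta\in\cC,
\qquad\text{with equality if }\bTheta\in P_\cC(\bSigma).
\end{equation}
The function $g_\rho$ is smooth in the pair $(\bSigma,\bTheta)$ wherever $\bSigma\succ\bzero$. Its gradient in the first argument,
\[
\bu(\bSigma,\bTheta)=\bSigma^{-1}-\bSigma^{-1}\bS\bSigma^{-1}+\rho(\bSigma-\bTheta),
\]
is the left-hand side of \eqref{eq:stationary}.

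\section{Algorithm and Convergence}

\subsection{The Search Direction}

For $\bSigma\succ\bzero$, the scoring approximation to the Hessian of $g_\rho(\cdot,\bTheta)$ is the linear operator
\[
\bH(\bSigma)\bV=\bSigma^{-1}\bV\bSigma^{-1}+\rho\bV .
\]
It is positive definite, and hence invertible, because
$\langle\bV,\bH(\bSigma)\bV\rangle=\|\bSigma^{-1/2}\bV\bSigma^{-1/2}\|^2+\rho\|\bV\|^2$.
Since inversion is continuous, the direction
\[
\bv(\bSigma,\bTheta)=-\bH(\bSigma)^{-1}\bu(\bSigma,\bTheta)
\]
is a continuous function of the pair $(\bSigma,\bTheta)$. One iteration of the algorithm selects any nearest point and moves along the corresponding direction:
\begin{equation}\label{eq:update}
\bTheta_k\in P_\cC(\bSigma_k),\qquad
\bv_k=\bv(\bSigma_k,\bTheta_k),\qquad
\bSigma_{k+1}=\bSigma_k+\eta_k\bv_k .
\end{equation}
This is the direction in equation (11) of \citet{xu2022}. Indeed, $\widehat\bSigma=\bSigma_k+\bv_k$ satisfies $\bH(\bSigma_k)\widehat\bSigma=\rho\bTheta_k+\bSigma_k^{-1}\bS\bSigma_k^{-1}$, which is their equation (8).

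\subsection{Convergence}

The following is Theorem~1 of \citet{xu2022}, stated for a general constraint set. All proofs appear in the Appendix.

\begin{theorem}\label{thm:main}
Suppose that $\cC$ is nonempty and closed, $\bS$ is nonsingular, and $\bSigma_0\succ\bzero$. In the iteration \eqref{eq:update}, let $\eta_k$ be any minimizer of $h_\rho(\bSigma_k+\eta\bv_k)$ over $\eta\in[0,1]$. Then these minimizers exist, the iterates lie in a compact subset of the open positive definite cone, and every limit point of the iterates is a stationary point of $h_\rho$.
\end{theorem}

The reason is easily pictured. Nowhere on any search segment does the objective fall below its limiting value, so it cannot do so on a limit of search segments. Yet a limit segment starts exactly at that value, and it heads downhill unless \eqref{eq:stationary} holds.

The exact line search can be traded at little cost for step-halving under the sufficient decrease test of \citet{armijo1966}, the rule that \citet{xu2017} adopt for distance-penalized regression. Write $\bu_k=\bu(\bSigma_k,\bTheta_k)$.

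\begin{proposition}\label{prop:armijo}
Fix $\alpha\in(0,1)$. Theorem~\ref{thm:main} remains true if $\eta_k$ is instead the largest $t\in\{1,\frac12,\frac14,\ldots\}$ satisfying
\begin{equation}\label{eq:armijo}
h_\rho(\bSigma_k+t\bv_k)\le h_\rho(\bSigma_k)+\alpha t\langle\bu_k,\bv_k\rangle .
\end{equation}
\end{proposition}

\subsection{Stationarity at Ties}

In the remarks after their theorem, \citet{xu2022} associate condition \eqref{eq:stationary} with directional stationarity, which requires all directional derivatives to be nonnegative. At a tie the latter property is stronger, a gap familiar from difference-of-convex programming \citep{pang2017}. The next result shows that the algorithm need not attain it, so ``some'' cannot be replaced by ``every'' in \eqref{eq:stationary}.

\begin{proposition}\label{prop:ties}
Let $p=3$, let $\cC$ be the sparsity set with $m=1$, and let $\rho>0$. There exist $\bS\succ\bzero$ and a sequence generated as in Theorem~\ref{thm:main} whose limit is not directionally stationary for $h_\rho$.
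\end{proposition}

\section{Discussion}

Once the projection is treated as a second variable, multi-valued projections require no special machinery. The Gaussian likelihood enters the proof only through its smoothness and its compact sublevel sets. Scoring enters only through the continuity and positive definiteness of $\bH$, and sparsity only through the closedness of $\cC$. The argument therefore applies to any loss, metric, and constraint with these properties.

Like the original theorem, ours concerns limit points under a fixed penalty constant. It does not assert convergence of the whole sequence or global optimality, and it does not cover schedules that send $\rho$ to infinity during the iteration.

\appendix
\section{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Compactness.} Let $s>0$ be the smallest eigenvalue of $\bS$. If $\bX\succ\bzero$ has eigenvalues $\sigma_i$ and orthonormal eigenvectors $\bw_i$, then
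\[
h_\rho(\bX)\ge f(\bX)=\sum_{i=1}^p\Big(\ln\sigma_i+\frac{\bw_i^T\bS\bw_i}{\sigma_i}\Big)
\ge\sum_{i=1}^p\Big(\ln\sigma_i+\frac{s}{\sigma_i}\Big).
\]
The function $\ln\sigma+s/\sigma$ is bounded below and tends to $\infty$ as $\sigma\to0$ or $\sigma\to\infty$. Hence $\cK=\{\bX:h_\rho(\bX)\le h_\rho(\bSigma_0)\}$ lies in a compact set $\{\bX:a\bI\preceq\bX\preceq b\bI\}$ with $a>0$. As $h_\rho$ is continuous there, $\cK$ is compact. On any segment starting in $\cK$, the minimum of $h_\rho$ is thus attained, and only within $\cK$. So each $\eta_k$ exists, the iterates stay in $\cK$, and $h_\rho(\bSigma_k)$ is non-increasing.

\medskip\noindent
\emph{Stationarity.} Let $\bSigma\in\cK$ be a limit point. By monotonicity and continuity, $h_\rho(\bSigma)\le h_\rho(\bSigma_k)$ for every $k$. Since $\|\bSigma_k-\bTheta_k\|=\dist(\bSigma_k,\cC)$, the $\bTheta_k$ are bounded, so $(\bSigma_k,\bTheta_k)\to(\bSigma,\bTheta)$ along a subsequence for some $\bTheta\in\cC$. In the limit, the same identity gives $\bTheta\in P_\cC(\bSigma)$.

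Put $\bu=\bu(\bSigma,\bTheta)$ and $\bv=\bv(\bSigma,\bTheta)$, and fix $t\in(0,1]$ small enough that $\bSigma+t\bv\succ\bzero$. Along the subsequence $\bv_k\to\bv$, so the choice of $\eta_k$ and \eqref{eq:major} yield
\begin{equation}\label{eq:chain}
g_\rho(\bSigma,\bTheta)=h_\rho(\bSigma)\le h_\rho(\bSigma_{k+1})
\le h_\rho(\bSigma_k+t\bv_k)\le g_\rho(\bSigma_k+t\bv_k,\bTheta_k)
\to g_\rho(\bSigma+t\bv,\bTheta).
\end{equation}
Therefore the derivative of $t\mapsto g_\rho(\bSigma+t\bv,\bTheta)$ at $t=0$ is nonnegative:
\[
0\le\langle\bu,\bv\rangle=-\langle\bu,\bH(\bSigma)^{-1}\bu\rangle .
\]
Because $\bH(\bSigma)^{-1}$ is positive definite, $\bu=\bzero$. This is \eqref{eq:stationary}. \qed

\medskip\noindent
\emph{Remark.} The appendix of \citet{xu2022} differs from their theorem statement in two details, and the proof above covers both variants. First, it describes $\bH$ without the term $\rho\bV$. That operator is still continuous and positive definite. Second, it chooses $\eta_k$ to minimize the surrogate $g_\rho(\bSigma_k+\eta\bv_k,\bTheta_k)$. By \eqref{eq:major}, this minimum is again attained within $\cK$, and
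\[
h_\rho(\bSigma_{k+1})\le g_\rho(\bSigma_{k+1},\bTheta_k)\le g_\rho(\bSigma_k+t\bv_k,\bTheta_k),\qquad t\in[0,1].
\]
These inequalities give monotonicity at $t=0$ and replace the last two inequalities of \eqref{eq:chain}.

\subsection*{Proof of Proposition \ref{prop:armijo}}

At any pair $(\bSigma,\bTheta)$ with $\bSigma\succ\bzero$ and $\bu\ne\bzero$, we have $\langle\bu,\bv\rangle<0$. Hence, for all small $t>0$,
\begin{equation}\label{eq:strict}
\bSigma+t\bv\succ\bzero\qquad\text{and}\qquad
g_\rho(\bSigma+t\bv,\bTheta)<g_\rho(\bSigma,\bTheta)+\alpha t\langle\bu,\bv\rangle .
\end{equation}
At the pair $(\bSigma_k,\bTheta_k)$, condition \eqref{eq:strict} implies \eqref{eq:armijo} by \eqref{eq:major}. If $\bu_k=\bzero$, then $t=1$ satisfies \eqref{eq:armijo}. Thus $\eta_k$ always exists, the iterates stay in $\cK$, and $h_\rho(\bSigma_k)$ decreases to a finite limit.

Given a limit point $\bSigma$, choose a subsequence and $\bTheta\in P_\cC(\bSigma)$ as in the proof of Theorem~\ref{thm:main}. Suppose that $\bu\ne\bzero$, and fix $t\in\{1,\frac12,\frac14,\ldots\}$ satisfying \eqref{eq:strict}. By continuity, \eqref{eq:strict} holds with this $t$ at $(\bSigma_k,\bTheta_k)$ for all large $k$ in the subsequence. For these $k$ we have $\eta_k\ge t$, whence
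\[
h_\rho(\bSigma_k)-h_\rho(\bSigma_{k+1})\ge-\alpha t\langle\bu_k,\bv_k\rangle\to-\alpha t\langle\bu,\bv\rangle>0 .
\]
This contradicts the convergence of $h_\rho(\bSigma_k)$. \qed

\subsection*{Proof of Proposition \ref{prop:ties}}

For small $\epsilon>0$, the matrix
\[
\bSigma_0=\begin{pmatrix}1&\epsilon&\epsilon\\ \epsilon&1&0\\ \epsilon&0&1\end{pmatrix}
\]
has two nearest points in $\cC$, each obtained by erasing one symmetric pair of entries $\epsilon$. Call them $\bTheta$ and $\bTheta'$, in either order, and set
\[
\bS=\bSigma_0+\rho\,\bSigma_0(\bSigma_0-\bTheta)\bSigma_0 .
\]
Both $\bSigma_0$ and $\bS$ tend to $\bI$ as $\epsilon\to0$, so both are positive definite for small $\epsilon$. Substitution gives $\bu(\bSigma_0,\bTheta)=\bzero$. If the tie is always resolved in favor of $\bTheta$, then $\bSigma_k=\bSigma_0$ for all $k$.

On the other hand, $\bu(\bSigma_0,\bTheta')=-\rho\bD$, where $\bD=\bTheta'-\bTheta\ne\bzero$. By \eqref{eq:major},
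\[
h_\rho(\bSigma_0+t\bD)\le g_\rho(\bSigma_0+t\bD,\bTheta')=h_\rho(\bSigma_0)-\rho t\|\bD\|^2+o(t)
\]
as $t\downarrow0$. Hence $\bSigma_0$ is not directionally stationary. \qed

\end{document}
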